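# Rounding and integral solutions of totally equimodular systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Pina and Schrijver proved a rounding theorem, with a fast algorithm, for integral systems $Ax\le b$ in which every row of $A$ has $\ell_1$-norm at most 2. We extend it to rows with any number of nonzeros. Suppose that $A$ is totally equimodular and that at most three pairwise nonparallel rows have any given support. Then in polynomial time we can tighten the right-hand sides and add $O(n)$ inequalities, losing no integral solution, so that every real solution can be rounded to an integral one. In particular, an integral solution can be found in polynomial time if one exists. With four rows per support, integral solvability is NP-complete. We also characterize the integral matrices whose integrally solvable two-sided systems can always be rounded without any strengthening.

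*Key words and phrases:* integer programming, rounding, totally equimodular matrix, 2-separation.

## 1. Introduction

We study the problem

$$
\begin{array}{ll}
\text{given:} & \text{an integral } m\times n\text{-matrix } A \text{ and bounds } b'\in(\mathbb Z\cup\{-\infty\})^m,\ b\in(\mathbb Z\cup\{\infty\})^m;\\
\text{find:} & \text{an integral } x \text{ with } b'\le Ax\le b, \text{ or decide that there is none.}
\end{array}\tag{1}
$$

A solution $x$ *can be rounded* if some integral solution $y$ has $|y_j-x_j|<1$ for all $j$.

For totally unimodular $A$, every solution can be rounded (Hoffman & Kruskal [1956]). Schrijver [1991] solved (1) for a second class, the matrices with

$$\sum_{j=1}^n|a_{ij}|\le 2\qquad(i=1,\dots,m).\tag{2}$$

For these, de Pina & Schrijver [1992] showed that every half-integral solution can be rounded as soon as an integral solution exists, and that (1) costs one shortest path computation. That computation now takes $m^{1+o(1)}$ randomized time (Hair, Li, Li & Zhang [2026]). Following Hochbaum, Megiddo, Naor & Tamir [1993], Kimura & Nakayama [2022] extended the rounding statement to real solutions and to optimum solutions, still under (2). They asked for a maximal class with this property that is incomparable with (2).

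Both classes consist of *totally equimodular* matrices: for each linearly independent set of rows, the nonzero maximal minors have equal absolute value. Chervet, Grappe & Robert [2021] showed that these are exactly the matrices for which all polyhedra $\{x: Ax\le b\}$ are box-totally dual integral. Integer optimization over them is NP-hard (Chervet, Grappe, Lacroix, Pisanu & Wolfler Calvo [2023]), but this is already so under (2), and it leaves (1) undecided. Chervet, Grappe & Vallée [2026] decomposed the totally equimodular matrices of full row rank.

We prove three results, with no assumption on the rank.

(i) We characterize the integral matrices for which the rounding statement of de Pina and Schrijver holds for all $b',b$. The statement of Kimura and Nakayama holds for exactly the same matrices (Theorem 1).

(ii) Our main result concerns a strictly larger class: totally equimodular matrices with at most three pairwise nonparallel rows per support. After a polynomial-time strengthening with $O(n)$ new inequalities, every solution can be rounded. Hence (1) is solvable in polynomial time on this class (Theorem 2).

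(iii) The number three is best possible. With four rows per support, no valid strengthening guarantees rounding, and deciding solvability in (1) is NP-complete (Theorem 3).

For comparison, a totally unimodular matrix has at most one row per support, up to scaling, and a matrix satisfying (2) has at most two. Our algorithms assume the hypotheses on $A$ and do not test them. They use linear programming, so under (2) the shortest path method remains faster.

## 2. Reductions associated with $A$

We regard rows as linear forms, and write $e_j$ for the *unit row* $x\mapsto x_j$. A row is *uniform* if its nonzero entries have equal absolute value. A nonzero uniform row is *primitive* if this value is 1, and *heavy* if it is at least 2.

A *flat* is a subspace of $\mathbb R^n$ obtained by setting some rows of $A$ and some variables equal to zero. An *elementary vector* is an integral vector with relatively prime entries that spans a one-dimensional flat.

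Let $W$ be a flat, and let the variables $x_J$ parametrize $W$. Expressing the rows of $A$ on $W$ in these variables gives a *reduction* of $A$. Equivalently, a reduction arises by deleting columns and by repeatedly using an equation $ax=0$, with $a$ a row, to eliminate a variable.

The following is essentially known (cf. Chervet, Grappe & Vallée [2026]).

**Proposition 1** *The following are equivalent:*

*(i) $A$ is totally equimodular;*

*(ii) all elementary vectors have entries in $\{0,\pm1\}$;*

*(iii) all rows of all reductions are uniform.*

*If they hold, then a point $x\in W$ is integral whenever $x_J$ is, and each reduction is integral and totally equimodular.*

**Proof.** Up to scaling, the elementary vectors are the kernel vectors of the $s\times(s+1)$-submatrices $X$ of rank $s$, padded with zeros. Their entries are proportional to the signed maximal minors of $X$. Any two column bases of a set of rows are linked by single exchanges, so (i) and (ii) are equivalent.

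Let $g$ be such a kernel vector, with $g_jg_k\ne0$ and $j\ne k$. Eliminating the other $s-1$ variables of $X$ leaves a nonzero row proportional to $(g_k,-g_j)$. So (iii) implies (ii). Conversely, nonzero entries $p,q$ in a row of a reduction give an elementary vector with two entries in the ratio $-q:p$. So (ii) implies (iii).

Finally, the basis of $W$ dual to $x_J$ consists of elementary vectors, and reductions inherit (iii). ■

Adding unit rows to $A$ does not change the flats. If $A$ is totally equimodular, these rows have entries in $\{0,\pm1\}$ in every reduction.

## 3. Rounding a solution

The condition that governs rounding is:

$$
\begin{array}{c}
A\text{ is totally equimodular, and in each reduction}\\
\text{any two heavy rows are parallel or have disjoint supports.}
\end{array}\tag{3}
$$

It is preserved by taking reductions, changing signs, and adding unit rows or negatives of rows.

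**Proposition 2** *Suppose that, for all $b',b$ for which (1) has an integral solution, every half-integral solution can be rounded. Then (3) holds.*

**Proof.** The hypothesis survives the deletion of a column, since rounding keeps a zero coordinate at zero. It also survives sign changes and the deletion of rows.

If some row is not uniform, we may thus assume $A=(p\ \ q)$ with $0<p<q$. Put $\gamma=\gcd(p,q)$, so that $q\ge2\gamma$. The system $\gamma\le px_1+qx_2\le q-\gamma$ has an integral solution, but its solution $(0,\frac12)$ cannot be rounded.

So all rows are uniform. An elimination therefore expresses a variable as a signed sum of other variables. This preserves integrality and half-integrality, and hence the hypothesis. By induction every reduction is integral, satisfies the hypothesis, and has uniform rows.

If (3) still fails, we may assume that the rows are $p(x_1+\varepsilon x_2)$ and $q(x_1+\varepsilon'x_2)$, where $p,q\ge2$, $\varepsilon,\varepsilon'\in\{0,\pm1\}$ and $s:=\varepsilon-\varepsilon'>0$. The system

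$$p(x_1+\varepsilon x_2)\le ps-1,\qquad q(x_1+\varepsilon'x_2)\ge1-q$$

has the solutions $(0,0)$ and $(-\varepsilon'-\frac12,1)$. An integral solution has $x_1+\varepsilon x_2\le s-1$ and $x_1+\varepsilon'x_2\ge0$, so $x_2\le0$. Thus the second solution cannot be rounded. ■

**Proposition 3** *Let $A$ satisfy (3) and let $b\ge0$. If $Q:=\{x: Ax\le b,\ x_1=1\}$ is nonempty, then it contains an integral point.*

**Proof.** Take a counterexample with $n$ minimal; then $n\ge2$. Delete zero rows, and add the rows $\pm e_j$ with bound $\infty$. Write $a_i$ for the rows.

No row $a$ vanishes at a point of $Q$. Otherwise we could parametrize the flat $ax=0$ by variables that include $x_1$, and obtain a smaller counterexample. So each row has constant sign on $Q$. In particular, a row $a_i$ that is tight somewhere on $Q$ is positive on $Q$ and has $b_i\ge1$. We may assume that $x_2>0$ on $Q$.

Let $a_0$ be any row that is positive on $Q$ and not parallel to $e_1$, and let $x^*$ minimize it over $Q$. By duality,

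$$a_0+\sum_{i\in I}\mu_ia_i=\nu e_1,$$

where $I\neq\emptyset$, all $\mu_i>0$, and the rows $a_i$ ($i\in I$) are tight at $x^*$ and linearly independent together with $e_1$. Evaluating at $x^*$ gives $\nu>0$. Hence the rows indexed by $I\cup\{0\}$ are independent, and there are $\delta_i>0$ with

$$e_1=\frac{a_0}{\delta_0}+\sum_{i\in I}\frac{a_i}{\delta_i},\qquad 1=\frac{a_0x^*}{\delta_0}+\sum_{i\in I}\frac{b_i}{\delta_i}.\tag{4}$$

Extend these rows to a basis by unit rows. For $i\in I\cup\{0\}$, let $g^i$ satisfy $a_ig^i=\delta_i$ and be annihilated by the rest of the basis. Then $g^i_1=1$, so $g^i$ is elementary and $\delta_i$ is an integer. By (4), $\delta_i\ge2$ for $i\in I$. We claim:

$$\text{if } i\ne j \text{ and } \delta_i,\delta_j\ge2,\text{ then } \tfrac12(g^i-g^j)\text{ is integral and }\min\{\delta_i,\delta_j\}=2.\tag{5}$$

The plane spanned by $g^i,g^j$ is a flat, and $g^i-g^j$ spans its intersection with $x_1=0$. So $g^i-g^j=\kappa v$, with $v$ elementary and $\kappa\in\{1,2\}$. Parametrize the plane by $x_1$ and some $x_k$ with $v_k\ne0$. The rows $a_i,a_j$ are not parallel there, and their entries in column $k$ have absolute values $\delta_i/\kappa$ and $\delta_j/\kappa$. By (3), one of these is 1. This proves (5).

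By (4), at most one $i\in I$ has $\delta_i=2$. By (5), at most one has $\delta_i>2$. So $|I|\le2$.

First take $a_0=e_2$, so that $\delta_0=g^0_2=1$. There are two possibilities.

- If $I=\{i\}$, then $a_i=\delta_i(e_1-e_2)$ and $b_i<\delta_i$.
- If $I=\{i,j\}$, then by (5) we may write $\delta_j=2$ and $\delta_i=a_i(g^i-g^j)=2q$ with $q$ an integer. By (4), $a_i=q(2e_1-2e_2-a_j)$ and $b_i<q$.

In either case we have found a row, positive on $Q$ and not parallel to $e_1$, that is divisible by an integer $q\ge2$ and has bound less than $q$.

Now repeat the construction with this row as $a_0$. Then $\delta_0=a_0g^0\ge q$. For $i\in I$ we have $\delta_0=a_0(g^0-g^i)$, so (5) gives $\delta_0\ge2q$ and $\delta_i=2$. By (4), $I$ has a single element $i$, with $b_i=1$, and $a_0x^*=\delta_0/2\ge q$. This exceeds the bound on $a_0$, a contradiction. ■

Now let $A$ satisfy (3), let $x$ be a solution of (1), and suppose that an integral solution exists.

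If $x_j$ is an integer, then some integral solution $z$ has $z_j=x_j$. Indeed, choose $z$ with $|z_j-x_j|$ minimal, and translate it to the origin. If $x_j\ne0$, we may assume $x_j\geq 1$. Then $x/x_j$ is a solution, and Proposition 3 gives a better $z$.

It follows by induction on $n$ that $x$ can be rounded. Move $x$ towards an integral solution until, for the first time, some coordinate is an integer. Fix that coordinate. The remaining system has an integral solution, so the new point can be rounded, and each of its roundings is a rounding of $x$.

Suppose moreover that $x$ maximizes a linear function $c$, and let $z$ be any integral solution. For each row $a$ that is tight at $x$, require $ay$ to lie between $az$ and $ax$. Both $x$ and $z$ satisfy the new system, so it is satisfied by a rounding $y$ of $x$. By complementary slackness, $cy\ge cz$. Thus some rounding of $x$ is an optimum integral solution.

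Rounding also gives the familiar *greedy procedure* (cf. Davarnia & Hooker [2019]). For $j=1,\dots,n$, compute the range of $x_j$ given the values already fixed, and fix $x_j$ at any integer in that range. If every solution can be rounded, each such choice extends to an integral solution. So the procedure fails only if there is none.

Together with Proposition 2, this proves:

**Theorem 1** *For an integral matrix $A$, condition (3) is equivalent to each of the following statements, required for all $b',b$ for which (1) has an integral solution:*

*(i) every half-integral solution can be rounded;*

*(ii) every real solution can be rounded;*

*(iii) every real solution maximizing a linear function can be rounded to an optimum integral solution.*

*Under (3), problem (1) can be solved with at most $2n$ linear programs.* ■

Reductions preserve (2), and under (2) the only heavy rows are $\pm2e_j$. So Theorem 1 contains the rounding theorems of de Pina & Schrijver and of Kimura & Nakayama.

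Condition (3) also holds if deleting any one column leaves a totally unimodular matrix, since heavy rows then occur only in one-column reductions. It fails for the totally equimodular system $2x_1\ge1$, $2x_2\ge1$, $x_1+x_2\le x_3$, whose solution $(\frac12,\frac12,1)$ cannot be rounded.

## 4. Splitting the matrix

In this section $A$ is totally equimodular and contains the unit rows.

Two rows are *twins* on a flat $W$ if, in a reduction to $W$, they are nonparallel and have the same support. Equality of supports means that their primitive multiples agree modulo 2 on $W\cap\mathbb Z^n$, so the parametrization does not matter. A *triple* consists of three rows that are pairwise twins. If no flat is named, $W=\mathbb R^n$. Primitive twins can be written as $c+d$ and $c-d$, where $c,d$ are primitive and have disjoint supports.

Part (i) of the next proposition is noted by Chervet, Grappe & Vallée [2026], who call twins and triples te-interlaces.

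**Proposition 4** *Let $a,a'$ be nonparallel primitive rows.*

*(i) If $a,a'$ are not twins, then they are equal or opposite on the intersection of their supports. Hence they form a totally unimodular matrix, and $a$ remains primitive on the flat $a'x=0$.*

*(ii) Let $A$ have no triple, and let $a=c+d$ and $a'=c-d$ be twins. A row $r$ parallel to neither vanishes on the support of one of $c,d$, and is proportional to the other where both are nonzero. If $r\notin\operatorname{span}\{a,a'\}$, then $a,a'$ are twins on the flat $rx=0$.*

*(iii) If $A$ has no triple, then no reduction has one.*

**Proof.** We may scale all nonzero rows to be primitive.

(i) Otherwise $a,a'$ agree in one common column and are opposite in another. Eliminating the latter variable by $a'x=0$ turns $a$ into $a+a'$. As the supports differ, this row has entries of absolute values 1 and 2, contrary to Proposition 1.

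(ii) The first statement follows by applying (i) to $r,a$ and to $r,a'$. Say $r$ vanishes on the support of $d$. An elimination by $rx=0$ leaves $d$ unchanged, and turns $c$ into a $\{0,\pm1\}$-row $c$ or $c\pm r$. This row is nonzero if $r\ne\pm c$, and its support is disjoint from that of $d$.

(iii) It suffices to consider one elimination, say of $x_k$ by $rx=0$. Suppose that $a_1,a_2,a_3$ become a triple.

First let $a_1$ be a twin of $r$, say $r=c+d$ and $a_1=c-d$ with $c_k\ne0$. Then $a_1$ becomes $-2d$. By (ii), if $a_2$ acquires the support of $d$, it becomes a multiple of $d$. This is a contradiction.

So no $a_i$ is a twin of $r$. By (i), the support of $a_i$ is unchanged if its $k$th entry is zero, and otherwise changes by symmetric difference with $\operatorname{supp}r$. As $A$ has no triple, we may assume that $a_1=c+d$ and $a_2=c-d$ are twins, and that

$$\operatorname{supp}a_3=\operatorname{supp}a_1\,\triangle\,\operatorname{supp}r.$$

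By (ii), on $\operatorname{supp}a_1$ one of $r,a_3$ equals $\pm c$ and the other equals $\pm d$. By (i), they are equal or opposite outside $\operatorname{supp}a_1$. So $a_3\pm r=\pm c\pm d$ for suitable signs, and $a_3$ becomes parallel to $a_1$ or $a_2$. This is again a contradiction. ■

A *separation* is a partition $(S,T)$ of the rows with $\dim(\operatorname{span}S\cap\operatorname{span}T)\le1$. It is *proper* if both parts have rank at least 2. A separation remains one when the rows are restricted to a flat.

We use the following case of the linking theorem of Tutte [1965]. Let $X,Y$ be disjoint sets of rows. If no separation has $X\subseteq S$ and $Y\subseteq T$, then there is a set $Z$ of other rows such that, on the flat where $Z$ vanishes, the spans of $X$ and $Y$ meet in dimension at least 2.

A *circuit* is a minimal linearly dependent set of rows. A *configuration* is a circuit $C$ with four distinguished members: two unit rows, say $e_1,e_2$, and two rows $a,a'$ that are twins on the flat where the undistinguished members of $C$ vanish. The idea of extending a separation from a small minor to the whole, used next, goes back to Seymour [1980].

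**Proposition 5** *If $A$ has no triple, then for each configuration there is a separation with $a,a'\in S$ and $e_1,e_2\in T$.*

**Proof.** Take a counterexample with fewest columns and, subject to this, fewest rows. All separations below are required to have $e_1,e_2\in T$.

*Step 1: every counterexample configuration $C$ in $A$ has rank $n$.*

Suppose not. Take $Z$ from the linking theorem for $\{a,a'\}$ and $\{e_1,e_2\}$. We may assume that $Z$ contains a row $z\notin\operatorname{span}C$, for if $Z\subseteq\operatorname{span}C$ we can add any such row to it. On the flat $zx=0$ the set $C$ is still a circuit, and by Proposition 4(ii) still a configuration. The set $Z$ shows that it has no separation as required. By Proposition 4(iii), a reduction to this flat that keeps $x_1,x_2$ is a smaller counterexample.

*Step 2: coordinates given by $C$.*

On the flat where $C\setminus\{e_1,e_2,a\}$ vanishes, $a$ is a uniform combination of $x_1,x_2$. So, possibly after negating $x_2$, the members of $C$ have multiples $f_1,\dots,f_{n+1}$ with

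$$f_1=-e_1,\qquad f_2=-e_2,\qquad f_1+\dots+f_{n+1}=0.$$

We identify each member with its multiple, and let $f_3,f_4$ correspond to $a,a'$. Let $g^2,\dots,g^{n+1}$ be the basis dual to $f_2,\dots,f_{n+1}$. Each $g^i$ has $x_1=1$, and so is elementary. The vector $g^2$ has $x_2=-1$, and the others have $x_2=0$. For distinct $i,j\ge3$, let $W_{ij}$ be the flat spanned by $g^2,g^i,g^j$. On it, $f_i+f_j=x_1+x_2$. Put

$$L:=\{i\ge2:\ g^i\equiv g^3\pmod 2\}.$$

Clearly $2\notin L$. Parametrize $W_{34}$ by $x_1,x_2$ and a third variable $x_t$. There $f_3,f_4$ are uniform twins with sum $x_1+x_2$, and both involve $x_t$, since $C$ is a circuit. So they are $\frac12(x_1+x_2\pm x_t)$. Hence $g^3,g^4$ have coordinates $(1,0,\pm1)$, and $4\in L$.

Now let $i,j\in L$ be any distinct indices, and choose $t$ with $g^i_t=-g^j_t\ne0$. Then $x_1,x_2,x_t$ parametrize $W_{ij}$, and uniformity gives

$$\{f_i,f_j\}=\{\tfrac12(x_1+x_2+x_t),\ \tfrac12(x_1+x_2-x_t)\}\quad\text{on }W_{ij}.\tag{6}$$

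Moreover,

$$g^k_t\ne0\iff k\in L.\tag{7}$$

Indeed, $g^k_t$ is odd for $k\in L$, and $g^2_t=0$ by (6). If $k\ge3$ and $g^k_t\ne0$, then $g^k-g^i$ or $g^k-g^j$ has an entry $\pm2$. That difference spans a one-dimensional flat, so all its entries are even.

By (6) and Proposition 4(ii), every row $r$ is on $W_{ij}$ a combination of $x_1,x_2$, or a multiple of $x_t$, $f_i$ or $f_j$. Hence:

$$\text{if } rg^i\ne rg^j,\text{ then } rg^2=0,\text{ and either } rg^i=-rg^j \text{ or one of } rg^i,rg^j \text{ is zero.}\tag{8}$$

As $W_{ij}$ has dimension 3, every separation satisfies:

$$\text{if } S \text{ has rank at least 2 on } W_{ij},\text{ then } S \text{ contains each row } r \text{ with } rg^i\ne rg^j.\tag{9}$$

Otherwise $T$ would have rank 3 on $W_{ij}$.

Suppose that a separation has $f_i,f_j\in S$. By (9), $e_t\in S$. For $k\in L\setminus\{i\}$, the rows $f_i,e_t$ are independent on $W_{ik}$ by (7), so $f_k\in S$. In particular $f_3,f_4\in S$, contrary to assumption. Thus:

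$$\text{no separation has } f_i,f_j\in S \text{ for distinct } i,j\in L.\tag{10}$$

*Step 3: exchanging a row.*

Each row $r$ equals $\sum_{k\ge2}(rg^k)f_k$. If $rg^k$ is constant over $k\in L$, then $r$ lies in the span of $\{f_k:k\notin L\}$, a set that includes $f_1$. This span meets that of $\{f_k:k\in L\}$ in dimension 1. So by (10), there is a row $z$ such that $\rho_k:=zg^k$ is not constant on $L$, and $\mu:=\rho_h\ne0$ for some $h\notin L$.

By (8), $\rho_2=0$; put also $\rho_1:=0$. Let $k\in L$. By (7), the flat spanned by $g^h,g^k$ is parametrized by $x_1,x_t$, with $g^h=(1,0)$ and $g^k=(1,\pm1)$. As $z$ is uniform there, $\rho_k\in\{0,\mu,2\mu\}$. With (8), it follows that $\rho$ takes exactly two values on $L$, namely 0 and some $\lambda\ne0$.

Choose $i,j\in L$ with $\rho_i=\lambda$ and $\rho_j=0$, and choose $t$ for this pair. Since $z=\sum_{k\ge1}(\rho_k-\lambda)f_k$, the set

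$$C':=\{z\}\cup\{f_k:\rho_k\ne\lambda\}$$

is a circuit. It contains $e_1,e_2,f_j$ but not $f_i$. Let $W'\supseteq W_{ij}$ be the flat where $C'\setminus\{e_1,e_2,z,f_j\}$ vanishes. On $W'$ we have $z/\lambda+f_j=x_1+x_2$.

If $z,f_j$ were not twins on $W'$, their primitive multiples would form a totally unimodular matrix of rank 2. Then $z/\lambda$ would be integral on $W'\cap\mathbb Z^n$. But $z/\lambda=f_i$ on $W_{ij}$, and this contradicts (6). So $C'$ is a configuration, with twins $z,f_j$.

By (9) and (10), $C'$ is also a counterexample. By Step 1 it has $n+1$ members. Therefore $\rho_k=0$ for all $k\in L\setminus\{i\}$.

By (6), the row $f_i$ is not a unit row, as it takes a nonzero even value at $g^i$ before scaling. Delete it. By minimality, the remaining rows have a separation with $z,f_j\in S$. The flats $W_{ik}$ are defined without $f_i$, so (9) still applies to them. On $W_{ij}$ it gives $e_t\in S$. For $k\in L\setminus\{i\}$, the rows $z$ and $e_t$ are independent on $W_{ik}$, where $z=\lambda f_i$. So $f_k\in S$.

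By (7), $e_t=\sum_{k\in L}\pm f_k$, and hence $f_i\in\operatorname{span}S$. Adding $f_i$ to $S$ gives a separation that contradicts (10). ■

Call $A$ *admissible* if it is totally equimodular, contains the unit rows, has primitive and pairwise nonparallel rows, and has at most three rows per support. Call it *connected* if the hypergraph of its row supports is connected. A *block* is a connected admissible matrix without proper separation.

**Proposition 6** *Let $A$ be a block.*

*(i) If $A$ has no triple, then every heavy row of a reduction has only one nonzero entry. In particular, $A$ satisfies (3).*

*(ii) If $A$ has a triple, then $n\in\{3,4\}$, and $A$ consists of the unit rows and three $\pm1$-rows whose columns are pairwise nonparallel.*

**Proof.** (i) Otherwise some row $a$ equals $q(x_1\pm x_2)$, with $|q|\ge2$, on a flat parametrized by two variables $x_1,x_2$. So there is a circuit $Y\cup\{a,e_1,e_2\}$ such that this identity holds wherever $Y$ vanishes.

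Set the rows of $Y$ to zero one at a time, and let $a'$ be the row at which $a$ ceases to be primitive. By Proposition 4(i), $a,a'$ are twins just before that step. As $Y\cup\{a\}$ is independent, Proposition 4(ii) and (iii) show that they are twins on the flat where $Y\setminus\{a'\}$ vanishes. So the circuit is a configuration, and Proposition 5 gives a proper separation.

(ii) Divide the support of the triple into classes of columns that are parallel on its three rows. There are three or four classes. We claim that the other rows connect no two classes.

Otherwise take a shortest path $k_0,r_1,k_1,\dots,r_p,k_p$ of columns and other rows, with $k_0,k_p$ in different classes. On these two columns the triple shows both patterns $(1,1)$ and $(1,-1)$, up to sign. If $p=1$, then $r_1$ is a fourth row with the same support, by Proposition 4(i).

So $p\ge2$. By minimality the path has no chords, its inner columns lie outside the support of the triple, and its rows vanish on a column $k$ of a third class. Delete all columns except $k,k_0,\dots,k_p$, and eliminate the inner ones by $r_1,\dots,r_{p-1}$. Now $r_p$ has support $\{k_0,k_p\}$, while the triple has support $\{k_0,k_p,k\}$. This contradicts Proposition 4(i), and proves the claim.

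For a class $K$, let $K^*$ consist of $K$ and all columns connected to it by the other rows. The rows supported in $K^*$ form one part of a separation, because the triple has rank 1 on $K^*$ and all remaining rows vanish there. This separation is not proper, so $|K^*|=1$. As $A$ is connected, the sets $K^*$ cover all columns, and (ii) follows. ■

## 5. Finding an integral solution

Let $A$ be admissible. Call a row $f$ *small* if $|fg|\le1$ for every elementary vector $g$. Unit rows are small. A twin $c+d$ is not, since it takes the value 2 on an elementary vector with two nonzeros annihilated by $c-d$.

If $f$ is small and $f_k\ne0$, we can replace the variable $x_k$ by $fx$. This change is unimodular, and it preserves flats, separations, small rows and twins. Elementary vectors keep their entries in $\{0,\pm1\}$, so the matrix stays admissible. In this way any one or two small rows can be made unit rows.

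A *completion* of (1) is a system obtained by adding inequalities valid for all integral solutions, such that:

$$
\begin{array}{l}
\text{for each solution } x \text{ of it, each small row } f \text{ of } A \text{ and each } \tau\in\{\lfloor fx\rfloor,\lceil fx\rceil\},\\
\text{some integral solution } y \text{ has } fy=\tau \text{ and } |hy-hx|<1 \text{ for all small rows } h \text{ of } A.
\end{array}\tag{11}
$$

**Proposition 7** *For admissible $A$, a completion can be found in polynomial time. Apart from tightened bounds, it has $O(n)$ new inequalities.*

**Proof.** We use induction on $n$. If $A$ is not connected, we treat its components separately. Otherwise there are three cases.

*Case 1: $A$ is a block without a triple.*

By Proposition 6 and Theorem 1, we can test whether an integral solution exists. If not, we add $0\le-1$. Otherwise, for each small row, we compute its minimum and maximum by linear programming and round them inwards to get new bounds. Making the row a unit row and applying Theorem 1 shows that each finite new bound is attained by an integral solution. Call the tightened system $P$.

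Let $P'$ be any solvable system obtained from $P$ by imposing further integral bounds on small rows. We claim that a finite maximum or minimum of a small row $f$ over $P'$ is an integer.

By duality, $f=\sum\mu_ia_i$ with independent rows $a_i$ and all $\mu_i\ne0$, and the optimum is $\sum\mu_i\beta_i$, where $\beta_i$ is the appropriate bound on $a_i$ in $P'$. If $f$ is among the $a_i$, the claim is clear. If no $a_i$ is small, the same dual solution applies to $P$. The optimum then equals that over $P$, which is an integer.

In the remaining case, $f$ and the $a_i$ form a circuit with two small rows, which we may take to be $f=e_1$ and $e_2$. Let $a$ be any third member. On the flat where the other members vanish, $a=q(x_1\pm x_2)$, and $|q|=1$ by Proposition 6(i). So all $\mu_i$ are $\pm1$, and the claim holds.

Given a solution $x$ of $P$, impose $\lfloor hx\rfloor\le hy\le\lceil hx\rceil$ for all small rows $h$. By the claim, $fy$ then has minimum $\lfloor fx\rfloor$ and maximum $\lceil fx\rceil$. Fix $fy=\tau$, and then fix $y_1,\dots,y_n$ successively at their maxima. These are integers by the claim, which proves (11).

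*Case 2: $A$ is a block with a triple $a_1,a_2,a_3$.*

Here the small rows are the unit rows. Write $y\preceq d$ if $ry$ lies between 0 and $rd$ for every row $r$. We claim that for each integral $d$ with $d_j\ne0$ there is an integral $y\preceq d$ with $|y_j|=1$.

If $a_id=0$ for some $i$, reduce the system $y\preceq d$ to the flat $a_iy=0$, keeping the variable $y_j$. The reduced system has fewer columns and at most three rows that are not unit rows. After normalizing and merging rows, it has a completion by induction. Both 0 and $d$ satisfy this completion, so $d/|d_j|$ does too, and rounding it gives $y$.

Otherwise we may assume that all $a_id>0$. If $n=3$, supply the missing column pattern and give $d$ the entry 0 there. After permuting and negating variables,

$$a_1=(1,1,-1,-1),\qquad a_2=(1,-1,1,-1),\qquad a_3=(1,-1,-1,1).\tag{12}$$

Adding these rows in pairs gives $d_1>d_2,d_3,d_4$. Put $y:=(1,0,0,0)$ if $d_1>0$, and $y:=(0,-1,-1,-1)$ otherwise. Then all $a_iy=1$, and $y\preceq d$. If $y_j=0$, repeat the argument with $d-y\preceq d$, which has smaller $\ell_1$-norm. This proves the claim.

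Let $x=\sum\lambda_zz$ be a convex combination of integral solutions. Among such representations within a fixed finite box, choose one minimizing $\sum\lambda_z\|z\|_2^2$. Suppose that two of its points $z,z'$ have $|z_j-z'_j|\ge2$, and take $y$ from the claim for $d=z'-z$. Then $z+y$ and $z'-y$ are solutions in the box, with the same sum and a smaller sum of squared norms. This contradicts the choice.

So all points of the representation are roundings of $x$, and each fractional coordinate is rounded in both directions. (This is integral convexity in the sense of Favati & Tardella [1990].) Hence a description of the convex hull of the integral solutions is a completion.

This hull is a union of translates of $0/1$-polytopes of dimension at most 4. So its affine hull and facets are given by left-hand sides from a fixed finite list. The right-hand sides are found by integer programming in fixed dimension, which takes polynomial time (Lenstra [1983]).

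*Case 3: $A$ has a proper separation $(S,T)$.*

As $A$ is connected, the two spans meet in a line, and the ranks add up to $n+1$. Counting unit rows, one part, say $S$, is spanned by its unit rows. Let $x'$ be the corresponding variables and $x''$ the others. The line is spanned by a form $f$ in $x'$, and each row of $T$ has the shape $\alpha fx'+hx''$. By connectivity, some such row $r$ has $\alpha\ne0$ and $h\ne0$. So we can take $f$ primitive, and all $\alpha$ in $\{0,\pm1\}$.

Let $A'$ consist of $S$ and $f$, in the variables $x'$. Let $A''$ consist of the rows $\alpha w+hx''$ and the unit row of a new variable $w$. Old rows keep their bounds, new rows get infinite bounds, and parallel rows are merged. The integral solutions of (1) correspond to the pairs of integral solutions of the two systems with $w=fx'$.

Up to signs, both matrices are submatrices of $A$; for $A''$, keep one column of the support of $f$. So both are totally equimodular, and small rows of $A$ remain small in them.

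The row $f$ is small in $A'$. Indeed, let $g$ be elementary for $A'$ with $fg\ne0$. Extend $g$ by one entry $\pm fg$ in the $x''$-support of $r$, and by zeros, so that $r$ vanishes. The result is elementary for $A$, and so $|fg|=1$. In particular $f$ is not a twin in $A'$. It follows that both matrices are admissible.

Both have fewer than $n$ columns. Take their completions, and substitute $w=fx'$. To obtain (11) for the combined system, first apply (11) in the part containing the prescribed row. This rounds $w=fx'$ up or down. Then apply (11) in the other part, prescribing that same value.

*Size and running time.* A proper separation can be found in polynomial time: fix two rows on each side in all possible ways, and minimize the submodular function $\operatorname{rank}S+\operatorname{rank}T$ (Grötschel, Lovász & Schrijver [1981]). In Case 3 the parts have at least two columns each and $n+1$ together, so there are $O(n)$ splits and blocks. Each split introduces one form $f$, and each block needs only a bounded number of further left-hand sides. The blocks have $\{0,\pm1\}$-matrices and carry the original bounds, so all numbers have polynomial size. ■

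To apply Proposition 7, make the rows primitive, round their bounds inwards, merge parallel rows, dispose of zero rows, and add the unit rows. Running the greedy procedure on the completion then gives our main result.

**Theorem 2** *Let $A$ be totally equimodular, with at most three pairwise nonparallel rows per support. In polynomial time one can tighten the bounds of (1) and add $O(n)$ inequalities, without changing the set of integral solutions, so that every real solution of the new system can be rounded. Consequently, problem (1) is solvable in polynomial time for these matrices.* ■

This class contains that of Theorem 1. Indeed, up to signs, a triple has a submatrix with rows $(1,1,1)$, $(1,-1,1)$, $(1,1,-1)$. Eliminating $x_2$ by the first row gives $2x_1+2x_3$ and $-2x_3$, contrary to (3).

## 6. Four rows with the same support

Add one row to (12):

$$H:=\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\\-1&1&1&1\end{pmatrix}.$$

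The columns of $2H^{-1}$ are $(1,1,0,0)$, $(1,0,1,0)$, $(1,0,0,1)$ and $(1,1,1,1)$. These vectors and their half-sum $(2,1,1,1)$ also appear in an example of Chervet, Grappe & Vallée [2026].

**Proposition 8** *The matrix $H$ is totally equimodular. The integral solutions of $0\le Hx\le\mathbf 1$ are $0$ and $(2,1,1,1)$.*

**Proof.** The entries of $H$ are $\pm1$, and its $2\times2$ minors are 0 or $\pm2$. The kernel of any three rows is spanned by one of the four $0/1$-vectors above. So $H$ is totally equimodular. For integral $x$, all entries of $Hx$ have the same parity. Hence $Hx=0$ or $Hx=\mathbf 1$. ■

**Proposition 9** *If two totally equimodular systems have exactly one variable in common, then their union is totally equimodular.*

**Proof.** Let $g$ span a one-dimensional flat of the union. If the common variable is zero in $g$, then $g$ vanishes on one side and is elementary on the other. If it is nonzero, then the equations of each side define a one-dimensional flat of that side, for otherwise the flat of the union would be larger. So every nonzero entry of $g$ has the absolute value of the common entry. Now apply Proposition 1. ■

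Satisfiability is NP-complete when each variable occurs at most three times (Tovey [1984]). After removing pure literals, each literal occurs at most twice. Given such a formula, introduce a variable $p_\ell$ for each literal $\ell$, and a variable $y_{\ell K}\ge0$ for each occurrence of $\ell$ in a clause $K$. For all Boolean variables $v$, literals $\ell$ and clauses $K$, impose

$$p_v+p_{\neg v}\le2,\qquad \sum_{K\ni\ell}y_{\ell K}-p_\ell\le0,\qquad -\sum_{\ell\in K}y_{\ell K}\le-1.$$

Apart from unit rows, each column has one $+1$ and one $-1$. So this matrix is totally unimodular, and it has no twins.

Attach to each $p_\ell$ a copy of $0\le Hx\le\mathbf 1$, with $x_1=p_\ell$ and three private variables. By Propositions 8 and 9 the resulting matrix is totally equimodular, and the copies force $p_\ell\in\{0,2\}$. Reading $p_\ell=2$ as "$\ell$ is true", we see that an integral solution exists exactly if the formula is satisfiable. Integer feasibility belongs to NP, so we obtain:

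**Theorem 3** *For totally equimodular $\{0,\pm1\}$-matrices with at most four pairwise nonparallel rows per support, deciding whether (1) has an integral solution is NP-complete. Moreover, $0\le Hx\le\mathbf 1$ is such a system whose half-integral solution $(1,\frac12,\frac12,\frac12)$ satisfies every inequality valid for the integral solutions, and yet cannot be rounded.* ■
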